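# Coalition Formation in Queueing Games Where Only Served Jobs Pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair showed that Erlang-B providers who compete for a fixed market, and are paid for the demand they attract, typically settle into duopolies. We ask what happens when they are paid only for the jobs they serve. Consider three or more providers with $N$ unit-rate servers in total, the smallest provider having $m$. No duopoly is stable. The grand coalition, with revenue shared in proportion to capacity, is stable exactly when demand reaches a threshold that depends only on $N$ and $m$. This threshold is below $N/(1-B(m,m))\le 2N$, where $B$ is Erlang's loss formula, and is within $O(1)$ of the first bound for fixed $m$. For identical providers, nothing is stable below it. For arbitrary capacities and side payments, we locate the passage from an empty to a nonempty core to within $O(N^{2/3})$, uniformly in the capacities. The exact threshold rests on a new property of the Erlang system: at constant carried load per server, the lost traffic is convex in the number of servers.

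## I. Introduction

Providers of a congestible service lose fewer customers when they run their servers as one pool. Whether they agree to do so depends on what each subgroup could earn by leaving. That in turn depends on how customers choose a provider, and on what they pay for.

Most of the cooperative queueing literature gives every provider its own customers [2]–[5]. Its usual conclusion is that the grand coalition can be sustained. Singhal, Kavitha and Nair [1] let the customers move. In their model a fixed market splits among coalitions of Erlang-B providers so as to equalize blocking probabilities. They find that duopolies are the typical stable outcome, and that the grand coalition is unstable outside a corner case. Their later study [6] develops this conclusion, again for constant sum games.

The model of [1] departs from the earlier ones in a second respect. A coalition is paid for its arrival rate, blocked jobs included, and this is what makes the game constant sum. Two readings of this payoff are offered in [1]: a subscription fee, and a revenue per served job. Within one partition the two agree up to a common factor, since all coalitions block equally often. But the factor changes with the partition, and stability compares different partitions. We therefore ask which configurations are stable when only served jobs pay. As far as we know, this question has not been studied.

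We keep the providers, customers and stability rules of [1], and replace offered load by carried load in the payoffs. For three or more providers we obtain the following results.

1. Only the grand coalition can be stable (Theorem 2).

2. Under proportional sharing, it is stable if and only if demand reaches a threshold, which is determined by a single equation. Demand of twice the capacity always suffices, and the factor two is sharp. For identical providers, no other sharing rule does better (Theorem 3).

3. With arbitrary capacities and side payments, the core appears within $O(N^{2/3})$ of an explicit demand $\Lambda^\circ$, where $N$ is the total capacity. The order of this window cannot be reduced (Theorem 4).

4. The threshold for proportional sharing persists when only a positive fraction of the customers can move, the others being attached to providers in proportion to capacity (Theorem 5). This connects the dedicated-customer models with [1].

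5. To obtain the exact thresholds, we prove that the traffic lost by an Erlang system at constant utilization is decreasing and convex in the number of servers (Theorem 1).

## II. Model and Preliminaries

### A. System model

The providers form a set $\mathcal N=\{1,\dots,n\}$, with $n\ge3$ throughout. Provider $i$ owns $N_i\ge1$ servers. We write $N=\sum_iN_i$, $m=\min_iN_i$ and $N_C=\sum_{i\in C}N_i$. Jobs arrive as a Poisson process of rate $\Lambda>0$ and have mean service time one.

A coalition with $k$ servers and arrival rate $a$ is an Erlang-B system. Its blocking probability, throughput and mean number of idle servers are
$$B(k,a)=\frac{a^k/k!}{\sum_{j=0}^ka^j/j!},\qquad T(k,a)=a(1-B(k,a)),\qquad I(k,a)=k-T(k,a).$$
Its *utilization* is $T(k,a)/k$. Both $B(k,a)$ and $T(k,a)/k$ increase strictly from $0$ to $1$ with $a$.

For $\eta\in(0,1)$, let $A_k=A_k(\eta)$ be the arrival rate at which $k$ servers have utilization $\eta$. Let $L_k=A_k-k\eta$ be the traffic they then lose.

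**Theorem 1.** *For every $\eta\in(0,1)$, the sequence $(L_k)_{k\ge1}$ is strictly decreasing and convex. In particular, $(A_k)_{k\ge1}$ is convex.*

**Proof:** See Appendix B. ∎

The closest earlier result we know is due to Harel [9], who proved that the blocking probability is convex in $k$ when the *offered* load per server is fixed. Theorem 1 fixes the *carried* load per server, and so concerns a curve that is defined only implicitly.

### B. User behavior: Wardrop equilibrium

For $b\in(0,1)$, let $a_k(b)$ solve $B(k,a)=b$, and put
$$I_k(b)=I(k,a_k(b))=k-(1-b)a_k(b).$$
As in [1], customers facing a partition $\mathcal P$ equalize the blocking probabilities of its coalitions. Coalition $C$ thus receives the rate $a_{N_C}(b^{\mathcal P})$, where $b^{\mathcal P}$ is the unique solution of
$$\sum_{C\in\mathcal P}a_{N_C}(b^{\mathcal P})=\Lambda .$$

**Lemma 1.** *(i) $a_k(b)/k$ is strictly increasing in $k$. Hence $a_k(b)$ is strictly superadditive in $k$, $I_k(b)/k$ is decreasing in $k$, and $I_k(b)$ is subadditive in $k$.*

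*(ii) $I_k(b)$ is decreasing in $b$, nondecreasing in $k$, and less than $(1-b)/b$.*

**Proof:** See Appendix A. ∎

Part (i) is the familiar economy of scale [7]. It implies that every merger strictly lowers $b^{\mathcal P}$.

### C. Coalition formation game

The payoff of $C\in\mathcal P$ is its throughput, $N_C-I_{N_C}(b^{\mathcal P})$. A *configuration* $(\mathcal P,\Phi)$ consists of a partition and a vector $\Phi=(\phi_i)\ge0$ that divides each coalition's payoff among its members. We write $\phi(Q)=\sum_{i\in Q}\phi_i$, and similarly for other vectors.

A deviating coalition $Q$ expects the worst arrangement of the other providers. Its payoff increases with $b^{\mathcal P}$, so the worst case is that the others all merge.

For $0<k<N$, let $b_k$ be the blocking probability of a duopoly with capacities $k$ and $N-k$, and let $b_N=B(N,\Lambda)$. For $0<k\le N$ put
$$\lambda_k=a_k(b_k),\qquad h_k=I_k(b_k),\qquad v_k=k-h_k .$$
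Thus $Q$ expects the payoff $v(Q)=v_{N_Q}$, with $h_{N_Q}$ idle servers on average. For $0<k<N$, Lemma 1 gives
$$b_k>b_N,\qquad h_k\le h_N,\qquad \frac{\lambda_k}{k}-\frac\Lambda N\ \text{ has the sign of }\ k-\frac N2. \tag{1}$$

## III. Stable Configurations

### A. Defining stable configurations

We use the three rules of [1], with the payoffs above.

- **GB-PA:** any coalition $Q\notin\mathcal P$ blocks if $v(Q)>\phi(Q)$.
- **RB-PA:** the same test applies, but $Q$ must be a merger of coalitions of $\mathcal P$ or a subset of one of them.
- **RB-IA:** mergers are tested as before. A subset $Q$ of $C\in\mathcal P$ blocks if $v(Q)$ exceeds the fraction $N_Q/N_C$ of the payoff of $C$, and the payoff of $Q$ just after the split exceeds $\phi(Q)$.

A configuration is *stable* if no coalition blocks it. The *core* is the set of vectors $\Phi$ with $\phi(\mathcal N)=v_N$ and $\phi(Q)\ge v(Q)$ for all $Q$. The *proportional configuration* is the grand coalition with $\phi_i=v_NN_i/N$.

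**Theorem 2.** *(i) Under each rule, every configuration with two or more coalitions is unstable.*

*(ii) Under RB-PA and GB-PA, $(\{\mathcal N\},\Phi)$ is stable if and only if $\Phi$ is in the core.*

*(iii) Under each rule, the proportional configuration is stable if and only if $v(Q)/N_Q\le v_N/N$ for all $Q$.*

**Proof:** If $|\mathcal P|\ge2$, then $\phi(\mathcal N)=\Lambda(1-b^{\mathcal P})<\Lambda(1-b_N)=v_N$, so the merger of all coalitions blocks. In the grand coalition, every $Q\ne\mathcal N$ is a split, and its payoff just after the split is $v(Q)$. This gives (ii) and (iii). ∎

The duopolies of [1] thus rely on the final merger creating no revenue. It remains to decide when the monopoly holds together.

### B. Stable configurations under proportional sharing

**Theorem 3.** *There is a number $\Lambda^*=\Lambda^*(N,m)>0$ for which the following hold under each rule.*

*(i) The proportional configuration is stable if and only if $\Lambda\ge\Lambda^*$. The number $\Lambda^*$ is the unique demand at which $v_{N-m}/(N-m)=v_N/N$.*

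*(ii) If all providers have $m$ servers and $\Lambda<\Lambda^*$, then no configuration is stable.*

*(iii) We have*
$$\Lambda^*<\frac{N}{1-B(m,m)}\le 2N,$$
*and, for fixed $m$, $\Lambda^*=N/(1-B(m,m))-O(1)$ as $N\to\infty$.*

**Proof:** See Appendix C. ∎

For example, $N$ single-server providers have a stable configuration exactly when demand reaches $2N-O(1)$.

The formula has a simple explanation. In a large overloaded system with $k$ servers and arrival rate $a$, the fraction of idle servers is about $1/(a-k)$. Expelling a member therefore helps the others when it takes away less demand than capacity. A small provider with $m$ servers takes away about $a_m(b_N)$, and this is less than $m$ precisely when $b_N<B(m,m)$. Finally, $b_N$ is about $1-N/\Lambda$.

### C. Stable configurations with side payments

Unequal providers can do better by paying the small ones less per server. Define $b^\circ$ and $\Lambda^\circ$ by
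$$\sum_{i=1}^na_{N_i}(b^\circ)=N,\qquad \Lambda^\circ=\frac N{1-b^\circ}. \tag{2}$$
So $b^\circ$ is the blocking probability when all providers operate alone and demand equals capacity. Since $a_k(1/2)\ge k\,a_1(1/2)=k$, we have $b^\circ\le1/2$ and $N<\Lambda^\circ\le2N$.

**Theorem 4.** *Consider the RB-PA or GB-PA rule, with any $n\ge3$ and any capacities.*

*(i) If $\Lambda\ge\Lambda^\circ+8N^{2/3}$, then the grand coalition is stable for some payoff vector.*

*(ii) There is an absolute constant $K$ such that no configuration is stable if $\Lambda\le\Lambda^\circ-KN^{2/3}$.*

*(iii) The exponent in (i) cannot be lowered. For every large $N$, there are capacities and a demand $\Lambda\ge\Lambda^\circ+N^{2/3}/13$ for which no configuration is stable.*

**Proof:** See Appendix C. ∎

The payoff vector in (i) is explicit. It is proportional when $\Lambda\ge2N$, and is given by (13) otherwise.

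To first order, proportional sharing requires that *each* provider, operating alone at the market's blocking probability, attract demand at least equal to its capacity. Side payments require this only *in total*.

## IV. Partial Churn

Now suppose that only a fraction $\theta\in(0,1]$ of the demand can move. The rest is loyal, at the rate $\ell=(1-\theta)\Lambda/N$ per server. Mobile customers use the coalitions with the least blocking probability $b$. Coalition $C$ then receives the rate
$$\max\{\ell N_C,\ a_{N_C}(b)\}, \tag{3}$$
where $b$ is the unique value for which these rates sum to $\Lambda$. Payoffs are again throughputs.

By Lemma 1, the rate (3) divided by $N_C$ is nondecreasing in $N_C$. Mergers therefore cannot raise $b$, and a deviating coalition still fares worst in a duopoly. We keep the notation $\lambda_k$ and $v_k$ for its arrival rate and throughput there.

**Theorem 5.** *Let $\theta\in(0,1]$ and $\gamma=\min\{\theta,B(m,m)\}$. There is a unique demand $\Lambda^*_\theta$ at which $v_{N-m}/(N-m)=v_N/N$, and the following hold under each rule.*

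*(i) The proportional configuration is stable if and only if $\Lambda\ge\Lambda^*_\theta$.*

*(ii) If all providers have $m$ servers and $\Lambda<\Lambda_\theta^*$, then the grand coalition is unstable for every payoff vector.*

*(iii) We have $\Lambda^*_\theta<N/(1-\gamma)$, and, for fixed $m$ and $\theta$, $\Lambda^*_\theta=N/(1-\gamma)-O(1)$ as $N\to\infty$.*

**Proof:** See Appendix C. ∎

With no churn at all, the proportional configuration is stable at every demand, by Lemma 1(i). In contrast, for any fixed $\theta>0$ and $m$, the grand coalition of sufficiently many $m$-server providers is unstable at every demand $\Lambda\le N$.

## V. Numerical Examples

The table gives the limit $1/(1-B(m,m))$ of $\Lambda^*/N$. Each entry is also an upper bound for every $N$.

| $m$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lim\Lambda^*/N$ | 2 | 1.667 | 1.529 | 1.398 | 1.273 |

For the capacities $(9,7,6,5,3)$ used in [1], the proportional configuration is thus stable whenever $\Lambda\ge46$. Small systems can have much lower thresholds than the table suggests. For three single-server providers, the equation in Theorem 3 gives $\Lambda^*\approx1.92$.

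To see the value of side payments, let a fixed fraction $x\in(0,1)$ of the capacity belong to single-server providers, and the rest to one firm. Then $\Lambda^*/N\to2$. On the other hand, (2) and Lemma 1(ii) give $b^\circ\to x/(1+x)$, so $\Lambda^\circ/N\to1+x$.

## VI. Conclusions

The duopolies of [1] depend on what customers pay for, as well as on their freedom to move. When only served jobs pay, a stable configuration must be a monopoly, and one always exists once demand reaches twice the capacity. We found the exact threshold for proportional sharing and for identical providers. For unequal providers with side payments, we located the transition to within $O(N^{2/3})$. We have not shown that the core changes from empty to nonempty only once inside that window.

## Appendix A: Erlang-B estimates

Let $X$ be the stationary number of idle servers in the system $(k,a)$. Its law is
$$\pi_j=B(k,a)\prod_{i=0}^{j-1}\frac{k-i}{a},\qquad 0\le j\le k. \tag{4}$$
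Write $V=\operatorname{Var}X$ and $J=\mathbb E[X(X-1)]/I$. These laws form an exponential family in $\log a$, which gives the classical identities
$$a\,\partial_aB=BI,\qquad a\,\partial_aT=-a\,\partial_aI=V=T-aBI. \tag{5}$$
The last equality comes from differentiating $T=a(1-B)$. Substituting $V=I(1+J-I)$ and $aB=a-k+I$ into it yields
$$k/I=a-k+2+J. \tag{6}$$

We use a likelihood ratio comparison, following Smith and Whitt [7]. Suppose that $k<k'$ and $a/k\ge a'/k'$. Then $(k-j)/a\le(k'-j)/a'$ for $0\le j\le k$, so $X$ is smaller than $X'$ in likelihood ratio order. The same holds for their size-biased laws, whose means are $1+J$ and $1+J'$. Hence
$$B(k,a)>B(k',a'),\qquad I(k,a)\le I(k',a'),\qquad J(k,a)\le J(k',a'). \tag{7}$$
The first inequality is strict because the sum normalizing (4) has additional positive terms for $k'$.

We also have
$$I<\frac{1-B}B,\qquad J\le2I,\qquad V\le I(1+I)<\frac{1-B}{B^2}. \tag{8}$$
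The first bound is the statement $V>0$ in (5). For the second, note that given $X\ge j$, the variable $X-j$ is distributed as the idle count of the system $(k-j,a)$. So (7) gives $\mathbb E(X-j)^+\le I\,\mathbb P(X\ge j)$, and summing over $j\ge1$ gives $J\le2I$. The third bound follows from the first two.

**Proof of Lemma 1:** Part (i) follows from the first inequality in (7). In (ii), the monotonicity in $b$ and the upper bound follow from (5) and (8).

For monotonicity in $k$, take $k<k'$ with the same blocking probability. Then $\log(\pi'_j/\pi_j)$ vanishes at $j=0$. It is convex on $\{0,\dots,k\}$, because $(k'-j)/(k-j)$ increases with $j$. Also $\pi_j=0$ for $j>k$. So $\pi'_j-\pi_j$ is nonpositive up to some index and nonnegative afterwards, and $\pi'$ has at least as large a mean as $\pi$. ∎

The next two lemmas are needed only for Theorem 4(ii) and (iii).

**Lemma 2.** *If $p,q\ge1$, $r=p+q$ and $b\le1/5$, then $a_r(b)-a_p(b)-a_q(b)\ge\sqrt b/(8r)$.*

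**Proof:** We omit the argument $b$. Put
$$R_k(x)=\frac1{B(k,k/x)}-1=\sum_{j=1}^kx^j\prod_{i=1}^{j-1}\Big(1-\frac ik\Big),\qquad x=\frac r{a_r},\qquad t=(1+r^{-2})^{1/4}.$$
Then $R_r(x)=(1-b)/b\ge4$ and $R_r(x)\ge x+x^2/2$. Considering $x\le2$ and $x>2$ separately, we get $x\le R_r(x)/2$.

For $1\le i\le r-2$ we have $1-i/r\ge t^4(1-i/(r-1))$. So the $j$th coefficient of $R_{r-1}$ is at most $t^{4-4j}$ times that of $R_r$. Since $1<t<3/2$, it follows that
$$R_{r-1}(tx)\le tx+t^{-2}(R_r(x)-x)\le\tfrac12(t+t^{-2})R_r(x)\le R_r(x).$$
Thus $a_{r-1}/(r-1)\le a_r/(rt)$, and Lemma 1(i) gives $a_p+a_q\le a_r/t$.

Finally, $1-1/t\ge1/(5r^2)$. Also $b\le a_2^2/2$, so $a_r\ge ra_2/2\ge r\sqrt{b/2}$. The claim follows because $5\sqrt2<8$. ∎

**Lemma 3.** *Consider the system $(N,a)$, and put $g=(1-N/a)^+$ and $\delta=N^{-1/3}$.*

*(i) If $Ng^2\ge24$, then $I/V\le g+24/(Ng)$.*

*(ii) If $N$ exceeds an absolute constant and $a\ge N(1-\delta)$, then $I/V\le g+11\delta$.*

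**Proof:** (i) Let $G$ be geometric, with $\mathbb P(G=j)=g(1-g)^j$ for $j\ge0$. Since $T<N$, we have $B>g$. So (8) gives $I<(1-g)/g=\mathbb EG$, and (4) gives
$$\pi_j\ge\mathbb P(G=j)\Big(1-\frac{j^2}{2N}\Big)\quad\text{for all }j\ge0 .$$
Using $\mathbb EG^4\le24(1-g)/g^4$, we obtain
$$V\ge\operatorname{Var}G-\frac{\mathbb EG^4}{2N}\ge\frac{1-g}{g^2}\Big(1-\frac{12}{Ng^2}\Big).$$
Now apply $1/(1-y)\le1+2y$, valid for $0\le y\le1/2$.

(ii) If $g\ge\delta$, this follows from (i). Suppose $g<\delta$, so that $a-N<N\delta/(1-\delta)$. If $I\le1/(2\delta)$, then (6) and (8) give
$$2N\delta\le\frac{N\delta}{1-\delta}+2+\frac1\delta,$$
which is false for large $N$. Hence $I>1/(2\delta)$.

At $a'=N(1+4\delta)>a$, identity (6) gives $I(N,a')<1/(4\delta)<I/2$. Harel [8] proved that the throughput $T(N,\cdot)$ is concave, so $I(N,\cdot)$ is convex. Therefore
$$\frac I2\le I-I(N,a')\le(a'-a)\frac Va\le\frac{5\delta V}{1-\delta},$$
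and $I/V\le11\delta$ for large $N$. ∎

## Appendix B: Proof of Theorem 1

For real $t\ge0$ and $a>0$, let
$$Z(t,a)=\int_0^\infty e^{-ay}(1+y)^t\,dy .$$
For integer $k$, binomial expansion gives the standard formula $Z(k,a)=1/(aB(k,a))$ [10]. For $x>0$ we then have $T(k,k\eta+x)-k\eta=x-1/Z(k,k\eta+x)$. Since $T(k,\cdot)$ is strictly increasing,
$$x-L_k\quad\text{has the sign of}\quad Z(k,k\eta+x)-1/x. \tag{9}$$

*Step 1: Monotonicity.* Let $Y$ be exponential with rate $L_k$, and let $W=(1+Y)e^{-\eta Y}$. Then $\mathbb EW^j=L_kZ(j,j\eta+L_k)$, so $\mathbb EW^k=1$ by (9). Since $W$ is not constant, Jensen's inequality gives $\mathbb EW^{k+1}>1$. By (9) again, $L_k>L_{k+1}$.

*Step 2: Reduction to a Laplace transform.* Fix $k\ge2$. Let $x(t)=\alpha-\beta t$ be the affine function with $x(k\pm1)=L_{k\pm1}$. By Step 1, $\beta>0$, and $x$ is positive on $[0,k+1]$. We must show that $x(k)\ge L_k$.

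Now let $Y$ be exponential with rate $\alpha$, and put $f(y)=\log(1+y)+(\beta-\eta)y$. For $0<t\le k+1$,
$$\alpha Z(t,t\eta+x(t))=\mathbb Ee^{tf(Y)},\qquad \alpha/x(t)=\mathbb Ee^{t\beta Y},$$
and both quantities are finite. Their difference equals $tM(t)$, where
$$M(t)=\int_{-\infty}^\infty e^{ts}\Delta(s)\,ds,\qquad \Delta(s)=\mathbb P(f(Y)>s)-\mathbb P(\beta Y>s).$$
By (9), $M(k-1)=M(k+1)=0$, and it suffices to prove that $M(k)\ge0$.

*Step 3: The signs of $\Delta$.* For $s\le0$ we have $\Delta(s)\le0$. The same holds for all large $s$, because $f(y)\le\beta y$ for all large $y$.

Prékopa's theorem [11] states that integrating a log-concave function on $\mathbb R^2$ over one variable gives a log-concave function of the other. Since $f$ is concave, the function $\alpha e^{-\alpha y}\mathbf 1\{y>0,\ f(y)>s\}$ is log-concave in $(y,s)$. Hence $\mathbb P(f(Y)>s)$ is log-concave in $s$.

For $s>0$, the condition $\Delta(s)>0$ reads $e^{\alpha s/\beta}\,\mathbb P(f(Y)>s)>1$, and so it defines an interval. There are therefore finite $s_1\le s_2$ such that $\Delta\ge0$ on $(s_1,s_2)$ and $\Delta\le0$ outside $[s_1,s_2]$.

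*Step 4: Convexity.* We finish with the classical sign change argument (see [12]):
$$0\ge\int e^{(k-1)s}(e^s-e^{s_1})(e^s-e^{s_2})\Delta(s)\,ds=M(k+1)-(e^{s_1}+e^{s_2})M(k)+e^{s_1+s_2}M(k-1).$$
The first and last terms on the right vanish, so $M(k)\ge0$. ∎

## Appendix C: Remaining proofs

### Proof of Theorems 3 and 5

We prove Theorem 5. Theorem 3 is the case $\theta=1$, combined with Theorem 2(i) and the bound $B(m,m)\le B(1,1)=1/2$ from (7). The proof of Theorem 2(iii) applies for every $\theta$.

Let $\eta=v_N/N$, so that $A_N=\Lambda$. A coalition with $k$ servers blocks the proportional configuration exactly when $v_k>k\eta$, that is, when $\lambda_k>A_k$.

*Step 1: Only one coalition matters.* If $k\le N/2$, then $\lambda_k\le k\Lambda/N$. So (7) gives $v_k\le T(k,k\Lambda/N)<k\eta$, and the coalition does not block.

Now let $k=N-j$ with $1\le j<N/2$. Then $\lambda_k/k\ge\Lambda/N>\ell$. By (3), $\lambda_k$ is the root $x$ of
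$$x+\max\{\ell j,\ a_j(B(k,x))\}=\Lambda. \tag{10}$$
The left side increases strictly with $x$. So the coalition blocks if and only if
$$\max\Big\{\ell,\ \frac{a_j\big(B(N-j,A_{N-j})\big)}j\Big\}<\frac{A_N-A_{N-j}}j. \tag{11}$$

By Theorem 1, $B(k,A_k)=L_k/(k\eta+L_k)$ decreases with $k$. Together with Lemma 1(i), this shows that the left side of (11) is nondecreasing in $j$. The right side is nonincreasing in $j$, by the convexity in Theorem 1.

Every proper coalition omits at least $m$ servers, and $m\le N/3$. So if any coalition blocks, then so does the one that omits only a smallest provider. From now on let $k=N-m$. The proportional configuration is stable if and only if
$$D(\Lambda):=\frac{v_N}N-\frac{v_k}k\ge0 .$$

*Step 2: $D$ has at most one zero.* By (10), $\lambda_k/\Lambda$ is the minimum of
$$1-\frac{(1-\theta)m}N\qquad\text{and}\qquad\frac{a_k(b)}{a_k(b)+a_m(b)},$$
where $b$ solves $a_k(b)+a_m(b)=\Lambda$. Both quantities exceed $k/N$. By (5), $d\log a_j/d\log b=1/I_j(b)$, and by Lemma 1(ii), $I_k(b)\ge I_m(b)$. Hence $\lambda_k/\Lambda$ is nonincreasing in $\Lambda$.

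Suppose that $D(\Lambda_0)=0$, and let $\lambda^0$ be the value of $\lambda_k$ at $\Lambda_0$. Put
$$\Gamma(t)=T(N,t\Lambda_0)/N-T(k,t\lambda^0)/k .$$
Then $D(t\Lambda_0)\ge\Gamma(t)$ for $t>1$, and $D(t\Lambda_0)\le\Gamma(t)$ for $t<1$. At $t=1$ both systems have utilization $\eta$. By (5), $V(j,A_j)/j=\eta-(1-\eta)L_j$, so
$$\Gamma(1)=0,\qquad\Gamma'(1)=(1-\eta)(L_k-L_N)>0 .$$
Thus the continuous function $D$ passes from strictly negative to strictly positive at each of its zeros. It therefore has at most one zero.

*Step 3: $D$ has a zero below $N/(1-\gamma)$.* As $\Lambda\to0$, we have $v_N/\Lambda\to1$ and $v_k/\lambda_k\to1$. By Step 2, $\lambda_k/\Lambda$ tends to a limit greater than $k/N$. So $D<0$ for small $\Lambda$.

Suppose that $\Lambda\ge N/(1-\gamma)$. Then $b_N>1-N/\Lambda\ge\gamma$. For $j=m$, the right side of (11) is $\eta-(L_k-L_N)/m<\eta$. The left side exceeds $\eta$, for one of the following reasons.

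- If $\gamma=\theta$, then $\ell>(1-b_N)\Lambda/N=\eta$.
- If $\gamma=B(m,m)$, then $B(k,A_k)>b_N>B(m,m)$, so $a_m(B(k,A_k))>m$.

So (11) is strictly reversed, and $D>0$. This proves the existence and uniqueness of $\Lambda_\theta^*$, part (i), and the upper bound in (iii).

*Step 4: Identical providers.* Let $D<0$, and take any payoff vector for the grand coalition. Let $Q$ omit a provider with the largest payoff. Then $\phi(Q)\le k\eta<v_k$, so $Q$ blocks under all three rules. This proves (ii).

*Step 5: The lower bound.* Fix $m$ and $\theta$. Put $\kappa=4m+65/\gamma$ and $\Lambda=N/(1-\gamma)-\kappa$, and let $N$ be large. Then $b_N>1-N/\Lambda\ge\gamma/2$, so (8) gives $1-\eta<2/(\gamma N)$.

By (6), $A_j=j-2+1/(1-\eta)-J(j,A_j)$. Here $J(1,A_1)=0$, and $J(2,A_2)\le4(1-\eta)$ by (8). Convexity now gives
$$\frac{A_N-A_k}m\ge A_2-A_1\ge1-\frac8{\gamma N}. \tag{12}$$
In particular, $A_k\le\Lambda$. Since $\gamma\le1/2$, we have $(1-\gamma)\Lambda\le N-\kappa/2$. Also $k\eta\ge N-m-2/\gamma\ge N-\kappa/4$. Therefore
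$$1-B(k,A_k)=\frac{k\eta}{A_k}\ge(1-\gamma)\frac{N-\kappa/4}{N-\kappa/2}\ge1-\gamma+\frac\kappa{8N},$$
and so $B(k,A_k)\le B(m,m)-\kappa/(8N)$.

Since $d\log a_m/db=1/(bI_m(b))>1$, it follows that $a_m(B(k,A_k))/m\le e^{-\kappa/(8N)}$. Moreover, $\ell\le(1-\gamma)\Lambda/N\le1-\kappa/(2N)$. As $\kappa>64/\gamma$, both bounds are below $1-8/(\gamma N)$ for large $N$. By (12), inequality (11) holds for $j=m$. Hence $\Lambda_\theta^*>N/(1-\gamma)-\kappa$. ∎

### Proof of Theorem 4

By Theorem 2, we need only decide whether the core is empty. Write $h=h_N$ and $\delta=N^{-1/3}$, so that $N\delta=N^{2/3}$. Define
$$\sigma(b)=Nb-\sum_iI_{N_i}(b)=(1-b)\Big(\sum_ia_{N_i}(b)-N\Big).$$
Then $\sigma(b^\circ)=0$, and $\sigma'\ge N$ by Lemma 1(ii).

**Proof of part (i).** By Theorem 3, we may assume that $\Lambda<2N$. Put $b=b_N$ and $\sigma=\sigma(b)$. Then
$$b-b^\circ>\frac N{\Lambda^\circ}-\frac N\Lambda\ge\frac{\Lambda-\Lambda^\circ}{4N}\ge2\delta .$$
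Hence $N\ge\sigma\ge2N\delta\ge8/b^2$. Define
$$z_i=\frac{I_{N_i}(b)+\sigma N_i/N}{Nb},\qquad\phi_i=N_i-hz_i . \tag{13}$$
The $z_i$ sum to one, so $\phi(\mathcal N)=v_N$. Let $Q$ be a proper coalition with $k$ servers, and let $j=N-k$. The inequality $\phi(Q)\ge v_k$ is equivalent to $z(Q)\le h_k/h$, which we now prove.

*Case 1: $k\ge N/2$.* By (1) and (7), $J(k,\lambda_k)\le J(N,\Lambda)$. Subtracting two instances of (6) gives
$$\frac k{h_k}-\frac Nh\le j-\lambda_j\le j-a_j(b)=\frac{I_j(b)-jb}{1-b}.$$
Put $F=bh/(1-b)$, so that $0<F<1$. By (5) and (8),
$$1-F=\frac{V(N,\Lambda)}{T(N,\Lambda)}<\frac1{\Lambda b^2}\le\frac1{Nb^2}.$$
Multiply the first display by $h/k$, and use $1/k=1/N+j/(kN)$ and $I_j(b)<1/b$. This gives
$$\frac h{h_k}-1\le\frac{j(1-F)+FI_j(b)/b}k\le\frac{I_j(b)}{Nb}+\frac{4j}{N^2b^2}\le z(\mathcal N\setminus Q).$$
The last step uses the subadditivity of $I_j(b)$ and $\sigma\ge4/b$. Since $1-h_k/h\le h/h_k-1$, we obtain $z(Q)\le h_k/h$.

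*Case 2: $k<N/2$.* By (1), (6) and (8),
$$\frac1{h_k}\le\frac\Lambda N-1+\frac{2+2h}k\le\frac1h+\frac{2(1+h)}k .$$
So $h/h_k-1\le2/(kb^2)$. On the other hand, $z(Q)\le2k/(Nb)$ and $z(\mathcal N\setminus Q)\ge\sigma/(2Nb)$. Thus
$$\frac1{z(Q)}-1\ge\frac\sigma{4k}\ge\frac2{kb^2}\ge\frac h{h_k}-1 .$$

So $\Phi$ is in the core. In particular, $\phi_i\ge v(\{i\})>0$ for all $i$. ∎

**Proof of part (ii).** Suppose that $\Phi$ is in the core. We show that $\Lambda\ge\Lambda^\circ-73N\delta$ once $N$ exceeds an absolute constant. This suffices, because for bounded $N$ the hypothesis of (ii) is void when $K$ is large. We may assume that $\Lambda\le2N$.

*Step 1: $\Lambda>N(1-\delta)$.* Divide the providers into three nonempty groups. Each group, set against the other two, defines a duopoly. Choose the one with the largest blocking probability, and call this probability $b$. Let $p$ and $q$ be the capacities of its two merged groups. Then $b=b_{p+q}\ge\max\{b_p,b_q\}$.

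The group of capacity $p$ receives at most $v_N-v_{N-p}$. Since $v_p+v_{N-p}=\Lambda(1-b_p)$,
$$v_N-v_{N-p}\le v_p+\Lambda b_p\le(1-b)a_p(b)+\Lambda b .$$
The same holds for $q$. Together the two groups receive at least $v_{p+q}=(1-b)a_{p+q}(b)$. Hence
$$(1-b)\big(a_{p+q}(b)-a_p(b)-a_q(b)\big)\le2\Lambda b .$$

Suppose that $\Lambda\le N(1-\delta)$. If $b\le1/5$, Lemma 2 and the last display give $b\ge1/(400N^4)$. This bound is trivial if $b>1/5$.

On the other hand, one side $(k,a)$ of the chosen duopoly has $k-a\ge N\delta/2$. For $j=\lceil N\delta/4\rceil$, every factor of the product in (4) is then at least $1+\delta/4$. Since $\pi_j\le1$,
$$b\le(1+\delta/4)^{-N\delta/4}\le\exp(-N^{1/3}/32).$$
The two bounds on $b$ are incompatible for large $N$.

*Step 2: Preliminary bounds.* We have $I(N,N)=NB(N,N)$, so (8) gives $I(N,N)<\sqrt N$. By (5), $-1\le\partial_aI<0$. Step 1 therefore gives $h\le2N\delta$. Put $g=(1-N/\Lambda)^+\le1/2$. For $0<j<N$,
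$$b_j=1-\frac N\Lambda+\frac{h_j+h_{N-j}}\Lambda\le g+5\delta. \tag{14}$$

Let $y_i=N_i-\phi_i$. The core constraints for the coalitions $\mathcal N\setminus\{i\}$, together with (1), give
$$y_i\ge h-h_{N-N_i}\ge0,\qquad\sum_iy_i=h. \tag{15}$$

*Step 3: The effect of expelling a small provider.* Call provider $i$ *small* if $N_i\le N\delta$. For such a provider put $j=N_i$, $k=N-j\ge N/2$ and $w_i=h_j-jh_k/k$. By Lemma 1(i), $0\le w_i\le N\delta$. Since $\lambda_j+\lambda_k=\Lambda$ and $\Lambda(1-b_j)\le N$,
$$\frac{N\lambda_k}k-\Lambda=j\Big(\frac{\lambda_k}k-\frac{\lambda_j}j\Big)=\frac{w_i}{1-b_j}\ge\frac{\Lambda w_i}N .$$
So (7) gives $h_k\le I(N,\Lambda(1+w_i/N))$.

Let $\tau\le1$ be an upper bound for $I(N,a)/V(N,a)$ on $\Lambda\le a\le\Lambda(1+w_i/N)$. By (5), $d\log I/d\log a\le-1/\tau$ on this interval. Bernoulli's inequality then gives
$$h/h_k\ge(1+w_i/N)^{1/\tau}\ge1+w_i/(N\tau).$$
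With (15), this yields
$$\frac{y_i}h\ge\frac{w_i}{N\tau+w_i}. \tag{16}$$

*Step 4: Summation.* By Lemma 3(ii), we may take $\tau=g+12\delta$ for every small provider. Then (15) and (16) give $\sum_{\text{small}}w_i\le N(g+13\delta)$. Since $jh_k/k\le2jh/N$,
$$\sum_{\text{small}}h_{N_i}\le N(g+13\delta)+2h\le N(g+17\delta).$$

Put $b'=g+18\delta$. By (14), $I_{N_i}(b')\le h_{N_i}$. At most $1/\delta$ providers are not small, and each has $I_{N_i}(b')<1/b'\le1/\delta$. Hence
$$\sum_iI_{N_i}(b')\le N(g+17\delta)+\delta^{-2}=Nb' .$$
So $\sigma(b')\ge0$, and $b^\circ\le g+18\delta$. Finally,
$$\Lambda^\circ-\max\{\Lambda,N\}=\frac{N(b^\circ-g)}{(1-b^\circ)(1-g)}\le72N\delta,$$
and $\max\{\Lambda,N\}\le\Lambda+N\delta$ by Step 1. ∎

**Proof of part (iii).** Take $s=\lfloor N^{2/3}/10\rfloor$ single-server providers and one provider with $N-s$ servers. Let $\Lambda=N+2s$ and $g=2s/\Lambda$.

We have $\sigma(b)\ge Nb-s-1/b$, which is positive at $b=1.1s/N$ for large $N$. So $\Lambda^\circ\le N+1.2s$, and $\Lambda\ge\Lambda^\circ+N^{2/3}/13$ for large $N$.

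Suppose that $\Phi$ is in the core, and let $S$ be the set of single-server providers. By (6) and (8), $h\sim N/(2s)\sim5N^{1/3}$. For $i\in S$, (14) shows that $w_i=1-b_1-h_{N-1}/(N-1)$ tends to $1$. By Lemma 3(i), we may take $\tau\sim2s/N$ in (16). The constraint $\phi(S)\ge v_s$ then gives
$$h_s\ge y(S)\ge(1/2-o(1))h=(5/2-o(1))N^{1/3}. \tag{17}$$

Since $b_s>b_N>g$, we also have $h_s\le I_s(g)$. Put $x=s-a_s(g)$. If $x\le0$, then $I_s(g)\le I(s,s)<\sqrt s<N^{1/3}$.

If $x>0$, consider the system $(s,a_s(g))$. Its mean idle count is $I_s(g)=x+g\,a_s(g)\ge x$, and (4) gives $\pi_j\ge g$ for $0\le j\le x$. By (5), its variance is at most $s$. Therefore
$$s\ge g\sum_{0\le j\le x}(x-j)^2\ge\frac{gx^3}3 .$$
So $I_s(g)\le(3\Lambda/2)^{1/3}+gs\le1.2N^{1/3}$ for large $N$. Both cases contradict (17), so the core is empty. ∎
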